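\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,url}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Conv}{Conv}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bu}{\boldsymbol{u}}

\begin{document}
\title{A short proof of a minimization theorem of Jacobovic and Levering arising from the LCFS-PR $M/G/1$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $0\le r<x$ and $m<n$. Place $m$ masses $x$ and one mass $r$ on distinct points of $\{1,\ldots,n\}$, and charge every interval the amount by which its mass falls short of $x$. In a study of the variance of queueing externalities, Jacobovic and Levering described placements of least total charge. We derive their theorem from one termwise inequality: the least charge is the sum of the pointwise minima of an increasing and a nonincreasing sequence, and an optimal placement is read off from the point where they cross. Two slips in the printed statement, concerning a convex hull and a tie-breaking rule, are corrected. The counting lemma behind the proof also solves the continuous version of the problem.
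\end{abstract}

\noindent\textbf{AMS Subject Classification:} 60K25, 90C25, 90C27.

\section{Introduction}

\subsection{Externalities in queues}
In an $M/G/1$ queue under the preemptive last-come, first-served (LCFS-PR) discipline, a newcomer with service demand $x$ delays those already present. The total delay is called the \emph{externalities}. Its variance was computed by Jacobovic, Levering and Boxma \cite{JLB}, and it depends on the remaining service times $v_1,\ldots,v_n$ of the waiting customers through the quantities $(x-v_k-\cdots-v_\ell)^+$. Jacobovic and Levering \cite{JL} asked how small the variance can be when only the sum of the $v_i$ is known. This led them to the two deterministic problems below.

\subsection{Problem statement}
Throughout, $n\ge2$ is an integer, $x>0$ and $0<w<nx$. Put
\begin{equation}
f(\bv)\equiv\sum_{1\le k\le\ell\le n}\Big(x-\sum_{i=k}^{\ell}v_i\Big)^+,\qquad
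\Lambda\equiv\Big\{\bv\in\mathbb{R}^n_+\ ;\ \sum_{i=1}^n v_i\le w\Big\}.
\end{equation}
The function $f$ is convex, and the \emph{continuous} problem is
\begin{equation}\label{opt:cont}
\min_{\bv\in\Lambda}f(\bv).
\end{equation}

\subsection{Combinatorial version}
Write $w=mx+r$, where $m\in\{0,\ldots,n-1\}$ and $0\le r<x$. Let $\Upsilon$ consist of the vectors obtained by permuting $m$ entries $x$, one entry $r$ and $n-m-1$ zeros. The \emph{combinatorial} problem is
\begin{equation}\label{opt:comb}
\min_{\bv\in\Upsilon}f(\bv).
\end{equation}
Its solution is the main result, Theorem~1, of \cite{JL}.

\subsection{Additional related literature}
The only earlier proof of that theorem known to us is in \cite[Section 2.3]{JL}. It expresses $f$ through the gaps between the entries $x$, and uses strict convexity to reduce \eqref{opt:comb} to the minimization of a function $A$ of one integer. The increments of $A$ are computed according to parity, and $A$ is minimized over odd and over even integers separately, by means of differences of step two. The case $r=0$ has its own argument, and monotonicity in $r$ is taken from a theorem on parametric optimization. The same authors have a journal article \cite{JL2} on this queueing question. We have not seen its full text, and our comparisons refer to \cite{JL}.

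For $r=0$, problem \eqref{opt:comb} asks for $m$ points which stab as many intervals as possible. Brank and Ho\v{c}evar \cite{BH} treat this for arbitrary positively weighted intervals, and show that the linear relaxation with an integer budget has an integral optimum. Their model has no indivisible fractional mass.

The ideas that we borrow are as follows. Counting by gaps comes from \cite{JL}. Breaking a cost into increments and keeping the cheapest is classical marginal analysis; see Fox \cite{Fox}. Lemma~\ref{lem} is the familiar fact, known from the edge count of Tur\'an graphs, that a balanced partition has the fewest pairs within classes; the increment $\lfloor i/a\rfloor$ in it also appears in \cite{JL}. Section~\ref{sec:cont} uses the shifted-grid representation of the function $(x-|s|)^+$, as in Rahimi and Recht \cite{RR}. Everything needed is proved below.

\subsection{Contribution and paper organization}
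We regard a mass $x$ as two layers, of heights $x-r$ and $r$. The objective then becomes a nonnegative combination of three counts, and one lemma bounds all three. For $m\ge1$ the outcome is the termwise inequality \eqref{eq:chain}, from which the optimal solutions, the optimal value, the monotonicity in $r$ and the case $r=0$ are all read off. The minimization needs no parity cases, no differences of step two and no outside theorem. Odd and even integers enter only in a last check that our answer agrees with the one in \cite{JL}. We also verify that the proposed family of solutions is nonempty, a point which is not addressed there.

Section~\ref{sec:comb} contains the theorem, two necessary corrections to its printed form, and the proof. Section~\ref{sec:cont}, which that proof does not use, applies the same lemma to \eqref{opt:cont}.

\section{Combinatorial minimization}\label{sec:comb}
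We first recall the objects of \cite{JL} in a convenient form.

\begin{definition}
A tuple of nonnegative integers is \emph{balanced} if any two of its entries differ by at most one. For integers $a\ge1$ and $b\ge0$, let $h(a,b)\equiv\sum_{k=1}^a\binom{\Delta_k}{2}$, where $(\Delta_1,\ldots,\Delta_a)$ is the balanced tuple with sum $b$, which is unique up to order.
\end{definition}

\begin{definition}
Describe $\bv\in\Upsilon$ by the $m$ positions of the entries $x$ and a position $j$ with $v_j=r$. (If $r=0$, any zero entry may serve.) The former positions cut $[0,n+1]$ into $m+1$ \emph{gaps}. The gap containing $j$ is \emph{marked}, and $j$ cuts it into two \emph{pieces}. Let $\Gamma_\delta$ be the set of $\bv\in\Upsilon$ having a description in which:
\begin{enumerate}
\item the marked gap has length $\delta$, and no gap is longer;
\item the lengths of the two pieces are balanced;
\item the lengths of the $m$ unmarked gaps are balanced.
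\end{enumerate}
\end{definition}

The two sequences on which our proof rests are the following.

\begin{definition}
For $m\ge1$ and $i=0,1,2,\ldots$, let
\begin{equation}\label{eq:pq}
p_i\equiv(x-r)i+r\Big\lfloor\frac i2\Big\rfloor,\qquad
q_i\equiv x\Big\lfloor\frac{n-i}{m}\Big\rfloor .
\end{equation}
The first is increasing and the second is nonincreasing. Their \emph{crossing point} is $d\equiv\min\{i\ ;\ p_i>q_i\}$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<w=mx+r<nx$, with $m$ an integer and $0\le r<x$.
\begin{enumerate}
\item If $m=0$, then $\argmin_{\Upsilon}f=\Gamma_{n+1}$.
\item If $m\ge1$, put
\begin{align*}
A(\delta)&\equiv x\left[h(m,n+1-\delta)+\binom{\delta}{2}\right]-r\Big\lfloor\frac\delta2\Big\rfloor\Big\lceil\frac\delta2\Big\rceil,\qquad 1\le\delta\le n+1,\\
\phi(\delta)&\equiv(2\delta+1)\Big(x-\frac r2\Big)-x\left(\Big\lfloor\frac{n-\delta-1}{m}\Big\rfloor+\Big\lfloor\frac{n-\delta}{m}\Big\rfloor\right)-\frac r2 .
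\end{align*}
Let $\delta_1$ and $\delta_2$ be the least odd and the least even positive integers at which $\phi>0$, and let $\delta^*$ be the one with the smaller value of $A$.
\begin{enumerate}
\item However ties are broken, $\Gamma_{\delta^*}\subseteq\argmin_{\Upsilon}f$, and $\delta^*$ is nondecreasing in $r$ for fixed $n,m,x$. The optimal value is $\sum_{i=0}^n\min\{p_i,q_i\}$.
\item If ties go to the larger of $\delta_1,\delta_2$, then $\delta^*=d$ and $\Gamma_{\delta^*}\ne\emptyset$. For $r=0$ this gives
\[
\delta^*=1+\Big\lfloor\frac{n}{m+1}\Big\rfloor=\Big\lceil\frac{n+1}{m+1}\Big\rceil .
\]
\end{enumerate}
\end{enumerate}
\end{theorem}

The formula for the optimal value, the identity $\delta^*=d$ and the nonemptiness are additions to \cite[Theorem 1]{JL}. Otherwise the statement differs from the printed one in two places, where the latter cannot hold literally.

\begin{remark}
In \cite{JL} the sets $\Gamma_{n+1}$ and $\Gamma_{\delta^*}$ are replaced by their convex hulls, which need not lie in the finite set $\Upsilon$ (take $n=2$, $x=1$, $w=1/2$). What is true follows at once from Theorem~\ref{thm:main} and convexity: $f\le\min_\Upsilon f$ on these hulls, so each of their points which is feasible is optimal. Moreover, if $m=0$, then $f$ is affine on $\Lambda=\Conv(\Upsilon\cup\{\boldsymbol 0\})$ and $\boldsymbol 0$ is not optimal, so $\Conv(\Gamma_{n+1})$ is exactly the solution set of \eqref{opt:cont}.
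\end{remark}

\begin{remark}
In \cite{JL} ties go to $\delta_2$. Part 2(a) covers that rule, but the formula for $r=0$ fails under it. For $n=4$ and $x=w=1$ we have $\delta_1=3$, $\delta_2=2$ and $A(2)=A(3)=4$. The rule selects $2$, although the formula gives $3$ and $\Gamma_2$ is empty.
\end{remark}

\subsection{Implementation of Theorem \ref{thm:main}}
For $m\ge1$, an optimal vector is built from $d$ alone, and three comparisons locate $d$. Indeed, let $\kappa\equiv m+1-mr/(2x)$, so that $\kappa>m/2$. Removing the floors in \eqref{eq:pq} gives
\[
\kappa i-n-\frac m2\ \le\ \frac mx\,(p_i-q_i)\ \le\ \kappa i-n+m-1 .
\]
The right side is nonpositive at $i=d_0\equiv\lfloor(n+1-m)/\kappa\rfloor$, and the left side is positive at $i=d_0+4$. Hence $d_0<d\le d_0+4$.

\subsection{Demonstration}
Take the example $n=9$, $x=1.1$, $w=2.4$ of \cite{JL}, in which $m=2$ and $r=0.2$. The smaller entry of each column is in bold:
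\[
\begin{array}{c|cccccccccc}
i&0&1&2&3&4&5&6&7&8&9\\ \hline
p_i&\mathbf{0}&\mathbf{0.9}&\mathbf{2.0}&\mathbf{2.9}&4.0&4.9&6.0&6.9&8.0&8.9\\
q_i&4.4&4.4&3.3&3.3&\mathbf{2.2}&\mathbf{2.2}&\mathbf{1.1}&\mathbf{1.1}&\mathbf{0}&\mathbf{0}
\end{array}
\]
The proof will show that a marked gap of length $\delta$ costs at least the first $\delta$ entries of the row $p$, while the other gaps cost at least the remaining columns of the row $q$. So no vector costs less than $12.4$, the sum of the bold entries. Here $d=4$, and $(0,0,1.1,0,0.2,0,1.1,0,0)\in\Gamma_4$ attains this value.

\subsection{Proof}

\begin{lemma}\label{lem}
If $\Delta_1,\ldots,\Delta_a$ are nonnegative integers with sum $b$, then
\[
\sum_{k=1}^a\binom{\Delta_k}{2}\ \ge\ \sum_{i=0}^{b-1}\Big\lfloor\frac ia\Big\rfloor ,
\]
with equality if and only if they are balanced. In particular, the right side is $h(a,b)$.
\end{lemma}

\begin{proof}
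For each $k$ write down $0,1,\ldots,\Delta_k-1$. These $b$ numbers add up to the left side. Sort them increasingly, with indices starting at $0$. No value occurs more than $a$ times, so the $i$-th number is at least $\lfloor i/a\rfloor$. Equality holds for all $i$ exactly when each value below the largest occurs $a$ times, that is, when $\min_k\Delta_k\ge\max_k\Delta_k-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\bv\in\Upsilon$ have a marked gap of length $\delta$, with pieces of lengths $\alpha,\beta$, and unmarked gaps of lengths $\Delta_1,\ldots,\Delta_m$. An interval $\{k,\ldots,\ell\}$ contributes to $f(\bv)$ only if it lies in the interior of a gap. It contributes $x$ in an unmarked gap. In the marked gap it contributes $x-r$, and a further $r$ if it avoids $j$. A gap or piece of length $\Delta$ has $\binom\Delta2$ intervals in its interior, so
\begin{equation}\label{eq:layers}
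f(\bv)=(x-r)\binom\delta2+r\left[\binom\alpha2+\binom\beta2\right]+x\sum_{k=1}^m\binom{\Delta_k}{2}.
\end{equation}
If $m=0$, then $\delta=n+1$ and $r>0$, and Lemma~\ref{lem} gives part 1.

Let $m\ge1$. Apply the lemma to the three terms of \eqref{eq:layers}, with $a=1,2,m$, and write the last sum backwards:
\begin{equation}\label{eq:chain}
\boxed{\ f(\bv)\ \ge\ \sum_{i=0}^{\delta-1}p_i+\sum_{i=\delta}^{n}q_i\ \ge\ \sum_{i=0}^n\min\{p_i,q_i\}.\ }
\end{equation}
The middle expression is $A(\delta)$, because $h(2,\delta)=\binom\delta2-\lfloor\delta/2\rfloor\lceil\delta/2\rceil$. The first inequality is an equality on $\Gamma_\delta$. The second is an equality exactly when the smaller of $p_i,q_i$ is taken for every $i$, which holds for $\delta=d$ and for no larger $\delta$. Note that $2\le d\le n+1-m$, since $p_1\le x\le q_1$ and $q_{n+1-m}=0$. Thus $d$ is the largest minimizer of $A$, and $\Gamma_\delta\subseteq\argmin_\Upsilon f$ for every minimizer $\delta$.

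\emph{The bound is attained.} By the bounds on $d$, we may split $d$ into two balanced positive pieces, and $n+1-d$ into $m$ balanced positive gaps. The longest of these gaps has length $1+q_d/x$, which is at most $d$ because $q_d<p_d\le xd$. So $\Gamma_d\neq\emptyset$.

\emph{Dependence on $r$.} If $\delta$ minimizes $A$, then $p_i\le q_i$ for $1\le i<\delta$. Raising $r$ strictly lowers these $p_i$ and leaves $q_i$ unchanged, so every new minimizer is at least $\delta$. For $r=0$, the condition $p_i>q_i$ reads $i>(n-i)/m$, whence $d=1+\lfloor n/(m+1)\rfloor$.

\emph{Agreement with $\delta^*$.} Since $\lfloor\delta/2\rfloor+\lfloor(\delta+1)/2\rfloor=\delta$, we have $\phi(\delta)=(p_\delta-q_\delta)+(p_{\delta+1}-q_{\delta+1})$. This is nonpositive for $\delta\le d-2$ and positive for $\delta\ge d$, so one of $\delta_1,\delta_2$ is $d$ and the other is $d\pm1$. Hence $\delta^*$ minimizes $A$, and it equals $d$ if ties go to the larger.
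\end{proof}

\section{Continuous minimization}\label{sec:cont}
In \eqref{opt:cont} the two layers can be balanced independently, and doing so is optimal.

\begin{theorem}\label{thm:cont}
Under the assumptions of Theorem~\ref{thm:main}, for $k=m,m+1$ let $\bu_k\in\{0,1\}^n$ have $k$ ones, whose positions cut $[0,n+1]$ into $k+1$ gaps of balanced lengths. Then $\bv^*\equiv(x-r)\bu_m+r\bu_{m+1}$ solves \eqref{opt:cont}, and
\begin{equation}\label{eq:value}
\min_{\bv\in\Lambda}f(\bv)=(x-r)\,h(m+1,n+1)+r\,h(m+2,n+1).
\end{equation}
\end{theorem}

\begin{remark}
This optimality statement is proved in \cite[Theorems 2 and 3]{JL} when $r=0$, and when $\frac{n+1}{m+1}$ and $\frac{n+1}{m+2}$ have the same floor or the same ceiling. The general case is \cite[Conjecture 1]{JL}, read with the subscripts $\tau_1,\tau_2$ interchanged so as to match Theorem~3 there.
\end{remark}

\begin{proof}
Given $\bv\in\Lambda$, put $s_0\equiv0$ and $s_i\equiv v_1+\cdots+v_i$. For $\theta\in[0,x)$, give $i\in\{0,\ldots,n\}$ the label $\lfloor(s_i+\theta)/x\rfloor$, and let $N(\theta)$ count the pairs with equal labels. Two indices $k<\ell$ have equal labels for a set of $\theta$ of measure $(x-s_\ell+s_k)^+$. Therefore
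\[
f(\bv)=\int_0^xN(\theta)\,d\theta .
\]
As $0\le s_i\le mx+r$, there are at most $m+1$ labels when $\theta<x-r$, and at most $m+2$ otherwise. By Lemma~\ref{lem}, $f(\bv)$ is at least the right side of \eqref{eq:value}.

Conversely, $\bv^*\in\Lambda$ is the convex combination of $x\bu_m$ and $x\bu_{m+1}$ with weights $1-r/x$ and $r/x$. Counting by gaps gives $f(x\bu_k)=x\,h(k+1,n+1)$, so by convexity $f(\bv^*)$ is at most the right side of \eqref{eq:value}.
\end{proof}

\end{document}
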